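# High-Dimensional Consistency of a KOO Method at the Known-Covariance Threshold in Normal Multivariate Regression with Linear Precision Structures of Dimension o(n²)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study selection of variables in normal multivariate regression with $n$ observations, $p$ responses and $k$ explanatory variables, when the inverse covariance matrix lies in a given linear space of dimension $q$. The framework is $k\to\infty$, $p/n\to c_1\in(0,\infty]$, $k/n\to c_2$ and $\sqrt{2q}/n\to c_3$, with $c_2+c_3<1$. We construct an explicit knock-one-out (KOO) method which is consistent for every such space and every design of full rank, with no condition on the eigenvalues of the covariance matrix. It suffices that each of the $s$ true variables has noncentrality at least $(2+\varepsilon)\sqrt{p_q}(\sqrt{\log k}+\sqrt{\log s})$, where $p_q$ is an explicit effective dimension of order $p$. If $q=o(n^2)$, then $p_q/p\to1$, and for orthogonal designs with $s\le k/2$ the constant 2 cannot be improved even when the covariance matrix is known. If $s$ is unrestricted, the condition $c_2+c_3<1$ cannot be relaxed in general.

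*AMS subject classification:* primary 62H12; secondary 62H15, 62C20

*Key Words and Phrases:* Consistency property, Covariance structures, Graphical models, KOO methods, Multivariate linear regression, Sharp threshold.

## 1. Introduction

Let $Y:n\times p$ and $X:n\times k$ contain $n$ observations of $p$ responses and $k$ explanatory variables. We work with the model

$$Y\sim \mathrm N_{n\times p}(X\Theta,\Sigma\otimes I_n),\qquad \operatorname{rank}X=k. \tag{1.1}$$

Write $x_j$ for the $j$th column of $X$, $\theta_j'$ for the $j$th row of $\Theta$, and $\omega=\{1,\dots,k\}$. The aim is to find the set $\boldsymbol j_*=\{j:\theta_j\ne0\}$, whose size $s$ is unknown. A KOO method decides on $x_j$ by comparing the models $\omega$ and $\omega\backslash j$, so it needs only $k$ statistics. The idea is due to Zhao et al. (1986) and Nishii et al. (1988). The strength of $x_j$ in this comparison is the noncentrality

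$$\delta_j^2=x_j'(I_n-P_{\omega\backslash j})x_j\cdot\theta_j'\Sigma^{-1}\theta_j ,$$

where $P_{\omega\backslash j}$ is the projection onto the span of the other columns of $X$.

For an unrestricted $\Sigma$ and $p+k<n$, consistent KOO methods were given by Oda and Yanagihara (2020) and Bai et al. (2023). The latter allow non-normal errors and take $\delta_j^2/p$ bounded away from zero. Fujikoshi and Sakurai (2022) treated three covariance structures: independent with equal variances, independent with different variances, and uniform. They assume that $p+k<n$, that $s$ is finite, and that $\delta_j^2$ is of order $np$. Each structure is handled through its own chi-square representation. The autoregressive structure, studied for fixed $k$ by Sakurai and Fujikoshi (2020), was left open.

These results raise a general question. How rich may a covariance structure be before not knowing $\Sigma$ makes selection harder? We study it for all structures of the form

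$$\Sigma^{-1}\in\mathcal L,\qquad \mathcal L\text{ a given linear space of symmetric matrices},\quad \dim\mathcal L=q, \tag{1.2}$$

a class going back to Anderson (1970). The three structures above have $q=1$, $p$ and $2$. The first-order autoregressive structure is contained in a space with $q=3$. A graphical model, decomposable or not, has $q$ equal to $p$ plus the number of edges. The unrestricted model has $q=p(p+1)/2$. Put

$$m=n-k+1,\qquad p_q=\frac{p+2q/m}{1-2q/\{m(m+1)\}}. \tag{1.3}$$

Let $k\to\infty$, $p/n\to c_1\in(0,\infty]$, $k/n\to c_2<1$ and $\sqrt{2q}/n\to c_3$. Our results are as follows.

1. If $c_2+c_3<1$, an explicit KOO method is consistent when the $\delta_j^2$, $j\in\boldsymbol j_*$, exceed $2\sqrt{p_q}(\sqrt{\log k}+\sqrt{\log s})$ by a fixed factor larger than one. This holds uniformly in $\mathcal L$, $\Sigma$, $X$ and $\Theta$ (Theorem 5.1, the main result).
2. For orthogonal designs and $1\le s\le k/2$, no method is uniformly consistent a fixed factor below $2\sqrt p(\sqrt{\log k}+\sqrt{\log s})$, even if $\Sigma$ is known (Theorem 6.1). For these designs, therefore, *every linear structure with $q=o(n^2)$ has the same sharp threshold as a known covariance matrix*.
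3. If $s$ is unrestricted, there are structures with $q=m(m+1)/2+1$ for which no signal strength suffices (Theorem 6.2). Thus $c_2+c_3<1$ is the general form of the familiar condition $c_1+c_2<1$.

The closest work outside the KOO literature concerns tests of a mean vector. Yang et al. (2024) estimate a linearly structured precision matrix and substitute it into Hotelling's statistic. Li et al. (2017) reach the known-covariance power for bandable Cholesky factors with bounded eigenvalues. Jin and Wang (2021) treat directed acyclic graphs with $o(n\sqrt p)$ edges, under restrictions on the alternative. Wang (2027) reaches the known-covariance power with $o(\sqrt n)$ dominant components and shifts orthogonal to them, using a residual of the Gram matrix of the observations. We know of no earlier result which is uniform over all spaces (1.2), all their positive definite members and all directions of the signal.

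Our method does not estimate $\Sigma$. It uses a least squares residual in the space of $m\times m$ matrices, with a bias correction derived from Stein's (1981) identity. Tail bounds come from a nonlinear change of variables for Gaussian measure, as in Ramer (1974), and from conditioning as in rotation tests (Langsrud (2005)). The quantity $\sqrt{2q}$ is also familiar from rank bounds for semidefinite systems (Barvinok (1995)).

Section 2 gives notations and preliminaries. Section 3 defines the method and states the assumptions. Section 4 proves the key inequality, and Section 5 proves consistency. Section 6 gives the two lower bounds, and Section 7 concludes.

## 2. Notations and Preliminaries

Let $\mathbb S$ be the space of symmetric $m\times m$ matrices. We write $\langle A,B\rangle=\operatorname{tr}A'B$, $\|A\|^2=\langle A,A\rangle$ and $I=I_m$. The operator norm is $\|\cdot\|_{\rm op}$. For linear maps between spaces of matrices, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm and $\operatorname{Tr}$ is the trace.

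Put $\ell=\log n$. Constants $C$ and the symbols $O$ and $o$ are uniform in $j$, $\mathcal L$, $\Sigma$, $X$ and $\Theta$. An event is *negligible* if its probability is $o(1/n)$.

Fix $j$. Let the rows of $Q:m\times n$ be an orthonormal basis of the range of $I_n-P_{\omega\backslash j}$, and put

$$M=QY,\qquad u=Qx_j/\|Qx_j\|,\qquad \mu=\|Qx_j\|\,\theta_j .$$

Then $M\sim\mathrm N_{m\times p}(u\mu',\Sigma\otimes I)$ and $\mu'\Sigma^{-1}\mu=\delta_j^2$. Consider the observable subspace

$$\mathcal L(M)=\{MKM':K\in\mathcal L\}\subset\mathbb S .$$

Let $\tilde q\le q$ be its largest dimension over all $m\times p$ matrices $M$. This dimension is attained on a set $\mathcal U$ which is the complement of the zero set of a nonzero polynomial. So $\mathcal U$ is open and has full measure. It is invariant under $M\mapsto GM$ for nonsingular $G$, because $\mathcal L(GM)=G\mathcal L(M)G'$.

For $M\in\mathcal U$, let $\Pi$ and $\Psi$ be the orthogonal projections of $\mathbb S$ onto $\mathcal L(M)$ and its orthogonal complement. Let $\{A_\alpha\}$ and $\{B_\beta\}$ be orthonormal bases of these two spaces, and put

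$$V=\sum_\alpha A_\alpha^2,\qquad W=\sum_\beta B_\beta^2,\qquad \gamma=\frac{2\tilde q}{m(m+1)} .$$

The matrices $V$ and $W$ are nonnegative definite and do not depend on the bases. They, like $\Pi$, are smooth functions on $\mathcal U$. Computing in the standard basis of $\mathbb S$ gives

$$V+W=\tfrac12(m+1)I,\qquad 2\operatorname{tr}W=m(m+1)(1-\gamma). \tag{2.1}$$

We use four standard facts; see Davidson and Szarek (2001) and Boucheron et al. (2013). Here $E$ is an $m\times p$ standard normal matrix, and $v$ is uniform on the unit sphere of a space of dimension $r\in\{m-1,m\}$.

**P1.** With probability at least $1-2e^{-m/2}$, the square roots of all eigenvalues of $EE'$ lie within $2\sqrt m$ of $\sqrt p$.

**P2.** If $f$ is $L$-Lipschitz, then $f(v)-\mathrm Ef(v)=O(L\ell/\sqrt m)$ outside a negligible event. Also, a coordinate $v_1$ satisfies $\mathrm Ee^{tv_1}\le e^{t^2/(2r)}$.

**P3.** For symmetric $A$, $\ \mathrm E(v'Av)^2=\{2\|A\|^2+(\operatorname{tr}A)^2\}/\{r(r+2)\}$.

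**P4.** For symmetric $B$ with $\operatorname{tr}B=0$ and $x>0$,
$$\Pr\left\{v'Bv>(2+o(1))\,(\|B\|\sqrt x+\|B\|_{\rm op}x)/m\right\}\le e^{-x}+o(1/n).$$

P4 follows on writing $v=z/\|z\|$ with $z$ standard normal and using the bound $\Pr(z'Bz>2\|B\|\sqrt x+2\|B\|_{\rm op}x)\le e^{-x}$.

## 3. The KOO Method and an Approach to Its Consistency

For each $j$ define

$$R=\Psi\{4V-(p+m+1)I\},\qquad T_j=m+1+\frac{u'Ru}{1-\gamma}, \tag{3.1}$$

$$H_j=\Big|\,\|\Pi(uu')\|^2-\gamma\,\Big|+\Big|\frac{2u'Vu}{m+1}-\gamma\Big|. \tag{3.2}$$

For a fixed $\varepsilon>0$, the method selects

$$\widehat{\boldsymbol j}=\{j:\ T_j>d\ \text{ or }\ H_j>n^{-1/4}\},\qquad d=2(1+\varepsilon)\sqrt{p_q\log k}. \tag{3.3}$$

Each $j$ requires the orthonormalization of $q$ matrices of order $m$. No likelihood is maximized.

The motivation is as follows. If $\Sigma$ were known, one would use $u'(M\Sigma^{-1}M'-pI)u$. The unknown matrix $M\Sigma^{-1}M'$ lies in $\mathcal L(M)$. Hence the projection $\Psi(M\Sigma^{-1}M'-pI)=\Psi(-pI)$ is observable. The remaining terms in $R$ correct for the dependence of $\Psi$ on $M$. The statistic $H_j$ detects signals which are strong enough to be absorbed into $\mathcal L(M)$.

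If $\Sigma$ is unrestricted and $p<m$, then $R=-(p+m+1)\{I-M(M'M)^{-1}M'\}$. In that case $T_j$ is an increasing function of the classical likelihood KOO statistic, and $p_q=p(m+1)/(m-p)$.

Our assumptions are the following.

**A1.** The model (1.1) holds and $\Sigma^{-1}\in\mathcal L$, where $\dim\mathcal L=q$.

**A2.** $k\to\infty$, $p/n\to c_1\in(0,\infty]$, $k/n\to c_2$ and $\sqrt{2q}/n\to c_3$, where $c_2+c_3<1$.

**A3.** For every $j\in\boldsymbol j_*$, $\ \delta_j^2\ge2(1+2\varepsilon)\sqrt{p_q}\,(\sqrt{\log k}+\sqrt{\log s})$.

Under A2, $m$ is of order $n$, $m\le Cp$, and $1-\gamma$ is bounded away from zero. Moreover,

$$p\le\frac{p+(m+1)\gamma}{1-\gamma}\le p_q\le Cp. \tag{3.4}$$

As in Fujikoshi and Sakurai (2022), we bound the error probability by $[\mathrm F1]+[\mathrm F2]$, where

$$[\mathrm F1]=\sum_{j\in\boldsymbol j_*}\Pr(j\notin\widehat{\boldsymbol j}),\qquad[\mathrm F2]=\sum_{j\notin\boldsymbol j_*}\Pr(j\in\widehat{\boldsymbol j}).$$

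We fix $j$ and drop it from the notation. Replacing $(M,\mathcal L)$ by $(M\Sigma^{-1/2},\Sigma^{1/2}\mathcal L\Sigma^{1/2})$ does not change $\mathcal L(M)$. So in Sections 4 and 5 we may assume

$$M=u\mu'+E,\qquad \|\mu\|=\delta,\qquad MM'\in\mathcal L(M), \tag{3.5}$$

with $E$ standard normal.

## 4. An Exponential Inequality for the Residual Matrix

For a smooth function $f$ of $M$ and an $m\times m$ matrix $G$, let

$$\partial_Gf=\frac{d}{dt}f\{(I+tG)M\}\Big|_{t=0},\qquad \rho_G(A)=GA+AG'.$$

The adjoint of $\rho_G$ on $\mathbb S$ is $\rho_{G'}$. For $A\in\mathcal L(M)$, the projection belonging to $(I+tG)M$ fixes $(I+tG)A(I+tG)'$. Differentiating gives $(\partial_G\Pi)\Pi=\Psi\rho_G\Pi$. Since $\Pi=\Pi^2$ is self-adjoint,

$$\partial_G\Pi=\Psi\rho_G\Pi+\Pi\rho_{G'}\Psi. \tag{4.1}$$

For $S\in\mathbb S$ we have $\langle S,V\rangle=\frac12\operatorname{Tr}(\rho_S\Pi)$. Hence

$$\langle S,\partial_GV\rangle=\sum_\alpha\langle\rho_SA_\alpha,\Psi\rho_GA_\alpha\rangle,\qquad\|\partial_GV\|\le2(m+1)\|G\|. \tag{4.2}$$

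The inequality follows from the Cauchy–Schwarz inequality and $\sum_\alpha\|\rho_GA_\alpha\|^2\le4\operatorname{tr}GVG'\le2(m+1)\|G\|^2$.

Call a smooth $\mathbb S$-valued function $U=U(M)$ *regular* if it has the following properties.

- Its domain is an open subset of $\mathcal U$ of full measure, invariant under $M\mapsto GM$ for nonsingular $G$.
- $\|U\|\le1$.
- The map $G\mapsto\partial_GU$ has operator norm at most $4$ and Hilbert–Schmidt norm at most $4\sqrt m$.

For a regular $U$ put

$$w=\Psi(U),\qquad Z(U)=\langle R+2W,U\rangle-\sum_\beta\langle B_\beta,\partial_{B_\beta}U\rangle-u'wM\mu. \tag{4.3}$$

**Lemma 4.1.** *Assume (3.5). There is an absolute constant $C$ such that, for every regular $U$ and $|t|\le1/48$,*

$$\mathrm E\exp\Big[tZ(U)-\frac{t^2}2\big\{\|M\|_{\rm op}^2+(1+2|t|)p\big\}\|w\|^2-Cmt^2\Big]\le1 .$$

*Proof.* Let $J(G)=\partial_Gw$. By (4.1),

$$J(G)=-\Psi\rho_G(\Pi U)-\Pi\rho_{G'}(\Psi U)+\Psi(\partial_GU). \tag{4.4}$$

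We have $\|\rho_GA\|\le2\|GA\|$, and the sum of $\|GA\|^2$ over the $m^2$ matrix units $G$ is $m\|A\|^2$. The first two terms of (4.4) are orthogonal. It follows that $\|J\|_{\rm op}\le6$ and $\|J\|_{\rm HS}\le6\sqrt m$.

Consider the map $\Phi(M)=\{I-tw(M)\}M$. We first show that it is injective. Suppose $\Phi(M_1)=\Phi(M_2)$, and write $w_i=w(M_i)$. Then $M_2=(I+D)M_1$, where

$$D=t(I-tw_2)^{-1}(w_2-w_1),\qquad\|D\|\le2|t|\,\|w_2-w_1\|\le1/12 .$$

Along the path $(I+zD)M_1$, $0\le z\le1$, the derivative of $w$ is $J\{D(I+zD)^{-1}\}$, which has norm at most $12\|D\|$. Thus $\|w_2-w_1\|\le\frac12\|w_2-w_1\|$. So $D=0$ and $M_1=M_2$.

Let $\varphi$ be the density of $M$. By injectivity and a change of variables,

$$\mathrm E\Big[\frac{\varphi(\Phi(M))}{\varphi(M)}\,|\det \Phi'(M)|\Big]\le1,\qquad\log\frac{\varphi(\Phi(M))}{\varphi(M)}=t\langle wM,E\rangle-\frac{t^2}2\|wM\|^2. \tag{4.5}$$

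The differential of $\Phi$ is $(I-tw)\,dM-t\,(dw)M$. Factor out $I-tw$ and use $\det(\mathrm{id}-\mathcal A\mathcal B)=\det(\mathrm{id}-\mathcal B\mathcal A)$. This gives

$$\det\Phi'(M)=\det(I-tw)^p\,\det(\mathrm{id}-tJ_t),$$

where $J_t:\mathbb S\to\mathbb S$ is defined by $J_t(S)=J\{(I-tw)^{-1}S\}$.

Here $\|tJ_t\|_{\rm op}\le1/4$ and $\|J_t\|_{\rm HS}\le12\sqrt m$. The difference $J_t-J_0$ is $J$ composed with $S\mapsto t(I-tw)^{-1}wS$. By (2.1), the latter map has Hilbert–Schmidt norm at most $2|t|\sqrt m$. So $|\operatorname{Tr}J_t-\operatorname{Tr}J_0|\le12|t|m$. The logarithmic series now gives

$$\log\det\Phi'(M)\ge-tp\operatorname{tr}w-t\operatorname{Tr}J_0-\frac{t^2}2(1+2|t|)p\|w\|^2-Cmt^2. \tag{4.6}$$

It remains to identify the coefficient of $t$. Evaluating (4.4) on the basis $\{A_\alpha\}\cup\{B_\beta\}$, we find

$$\operatorname{Tr}J_0=-2\langle W,\Pi U\rangle-2\langle V,\Psi U\rangle+\sum_\beta\langle B_\beta,\partial_{B_\beta}U\rangle .$$

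By (2.1) and (3.1),

$$-p\operatorname{tr}w+2\langle W,\Pi U\rangle+2\langle V,\Psi U\rangle=2\langle W,U\rangle+\langle2V-2W-pI,\Psi U\rangle=\langle R+2W,U\rangle .$$

Finally, $w$ is orthogonal to $MM'$ by (3.5), so $\langle wM,E\rangle=-u'wM\mu$. Therefore

$$\langle wM,E\rangle-p\operatorname{tr}w-\operatorname{Tr}J_0=Z(U).$$

The lemma follows from (4.5), (4.6) and $\|wM\|\le\|w\|\,\|M\|_{\rm op}$. □

Write $R=R_0-\tau I$, where $\operatorname{tr}R_0=0$. Four choices of $U$ give the facts about $R$ that we need.

**Lemma 4.2.** *Assume A2 and (3.5) with $\mu=0$. Let $\nu$ be a fixed unit vector in $\mathbb R^p$, and put $e=M\nu/\|M\nu\|$. With probability at least $1-C\exp(-\ell^3)$,*

1. $\tau=(m+1)(1-\gamma)+O(\ell^{3/2})$,
2. $\|R_0\|_{\rm op}\le C\sqrt{pm}$,
3. $\|R_0\|^2\le(1+o(1))\,m^2(1-\gamma)^2p_q$,
4. $|e'Re|\le C\sqrt{p\ell^3}$.

*Proof.* Work on the event in P1. There $\|M\|_{\rm op}^2\le Cp$ and $\|MM'-pI\|_{\rm op}\le C\sqrt{pm}$. Let $U$ be regular, $0<t\le1/48$ and $x>0$. Lemma 4.1 and Markov's inequality give

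$$|Z(U)|\le x/t+Ct(p\|w\|^2+m) \tag{4.7}$$

outside a further event of probability at most $2\exp(-x)$.

(1) Take $U=I/\sqrt m$. Then $w=\Psi(I-MM'/p)/\sqrt m$, so $p\|w\|^2\le Cm$. By (2.1), $Z(U)=\sqrt m\{(m+1)(1-\gamma)-\tau\}$. Apply (4.7) with $x=\ell^3$ and $t=\sqrt{x/m}$.

(2) Take $U=zz'$, where $z$ runs over a $1/4$-net of the unit sphere with at most $9^m$ points. Apply (4.7) with $x=3m$ and with $t$ a small constant multiple of $\sqrt{m/p}$. A union bound gives $\|R+2W\|_{\rm op}\le C\sqrt{pm}$. Both $\|W\|_{\rm op}$ and $\tau$ are $O(m)$, so (2) follows.

For the last two parts take $x=\ell^3$ and $t=\sqrt{x/p}$, so that $|Z(U)|\le C\sqrt{p\ell^3}$.

(3) By (4.2), $U=V/m^{3/2}$ is regular, and

$$m^{3/2}Z(U)=\langle R,V\rangle+2\langle W,V\rangle-\sum_{\alpha,\beta}\|\Psi(A_\alpha B_\beta+B_\beta A_\alpha)\|^2 .$$

Dropping $\Psi$, we see that the last sum is at most

$$2\langle V,W\rangle+2\sum_{\alpha,\beta}\operatorname{tr}(A_\alpha B_\beta A_\alpha B_\beta).$$

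After a permutation of indices, the sum of traces is the inner product of the arrays $\sum_\alpha A_\alpha\otimes A_\alpha$ and $\sum_\beta B_\beta\otimes B_\beta$. Their squared norms are $\tilde q$ and $m(m+1)/2-\tilde q$. So the sum of traces is at most $m(m+1)/4$. The terms $2\langle V,W\rangle$ cancel, and

$$\langle R,V\rangle\le m^{3/2}Z(U)+m^2\le Cm^{3/2}\sqrt{p\ell^3}=o(pm^2).$$

Since $\Psi$ is an orthogonal projection, $\|R\|^2=\langle R,4V-(p+m+1)I\rangle$. Together with (1), this gives

$$\|R_0\|^2=4\langle R,V\rangle+m\tau(p+m+1-\tau)\le(1+o(1))\,m^2(1-\gamma)\{p+(m+1)\gamma\}.$$

Now use (3.4).

(4) We have $\partial_Ge=(I-ee')Ge$, so $U=ee'$ is regular on $\mathcal U\cap\{M\nu\neq0\}$. Also

$$\sum_\beta\langle B_\beta,\partial_{B_\beta}U\rangle=2e'We-2\|\Psi(ee')\|^2.$$

Hence $Z(U)=e'Re+2\|\Psi(ee')\|^2$, and (4) follows. □

## 5. Asymptotic Consistency under a Linear Precision Structure

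Assume A1–A3. The statistics $T$ and $H$ do not change when $M$ and $u$ are multiplied on the left by the same orthogonal matrix. We may therefore take $u$ in (3.5) to be uniform on the unit sphere and independent of $E$. Put $\kappa=\ell/\sqrt m$. All estimates below hold outside negligible events.

### 5.1. Variables outside the true set

Let $j\notin\boldsymbol j_*$, so that $u$ is independent of $M$. By Lemma 4.2(1),

$$(1-\gamma)T=u'R_0u+O(\ell^{3/2}). \tag{5.1}$$

Condition on $M$ and apply P4 with $x=(1+\varepsilon)\log k$. By Lemma 4.2(2), $\|R_0\|_{\rm op}x/m=o(\sqrt{px})$. By Lemma 4.2(3), therefore,

$$T\le(2+o(1))\sqrt{p_qx}<d$$

except with probability $k^{-1-\varepsilon}+o(1/n)$.

Next, $\sum_\alpha(\operatorname{tr}A_\alpha)^2=\|\Pi(I)\|^2\le m$. So by P3 the conditional mean of $\|\Pi(uu')\|^2=\sum_\alpha(u'A_\alpha u)^2$ is $\gamma+O(1/m)$. The conditional mean of $2u'Vu/(m+1)$ is $\gamma$. Both are $O(1)$-Lipschitz functions of $u$, so P2 gives $H=O(\kappa)<n^{-1/4}$. Consequently

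$$[\mathrm F2]\le k^{-\varepsilon}+o(1)\to0 .$$

### 5.2. Variables in the true set

Let $j\in\boldsymbol j_*$ and put $x=\log s+\sqrt{\log k}$. We shall show that, with probability at least $1-\exp(-x)-o(1/n)$,

$$H>n^{-1/4}\qquad\text{or}\qquad T\ge(1-o(1))\delta^2-(2+o(1))\sqrt{p_qx}. \tag{5.2}$$

Put $y=M\mu/\delta=\delta u+\xi$, where $\xi\sim\mathrm N_m(0,I)$ is independent of $u$. Let $e=y/\|y\|$, and write

$$u=ae+bv,\qquad a=u'e,\quad b=\sqrt{1-a^2},\quad v\perp e,\quad\|v\|=1 .$$

Given $M$, the density of $u$ is proportional to $\exp(\delta u'y)$. Hence, given $(M,a)$, the vector $v$ is uniform on the unit sphere of $e^\perp$.

We have $a\|y\|=\delta+u'\xi$ and $b^2\|y\|^2\sim\chi^2_{m-1}$. By A3, $\delta^4\ge p$ for large $n$, so $\ell=o(\delta)$. It follows that

$$a\|y\|=(1+o(1))\delta,\qquad(m+1)a^2=(1+o(1))b^2\delta^2,\qquad\|y\|\le C(\delta+\sqrt m). \tag{5.3}$$

**Case 1: $\delta^4\le m\ell^3$.** Consider the likelihood ratio of the marginal law of $M$ with respect to the standard normal law. Its second moment under the latter is $\mathrm E\exp(\delta^2u'\tilde u)$, where $\tilde u$ is an independent copy of $u$. By P2 this is at most $\exp(\ell^3/2)$. By the Cauchy–Schwarz inequality, the conclusions of Lemma 4.2, with $\nu=\mu/\delta$, now fail with probability at most $C\exp(-\ell^3/4)$. In particular (5.1) still holds. Expand

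$$u'R_0u=a^2e'R_0e+2ab\,e'R_0v+b^2v'R_0v .$$

Since $p\le\delta^4\le m\ell^3$, parts (1) and (4) of Lemma 4.2 give

$$e'R_0e=\tau+O(\sqrt m\,\ell^3)=(1+o(1))m(1-\gamma).$$

Also $\delta^2=o(m)$, so $a^2=(1+o(1))\delta^2/m$. The first term is therefore $(1+o(1))(1-\gamma)\delta^2$.

By P2 and part (2), the second term is $O(a\sqrt p\,\ell)=o(\sqrt p)$.

For the third term, restrict the quadratic form $R_0$ to $e^\perp$. The restriction has trace $-e'R_0e=O(m)$, which contributes $O(1)$. Its traceless part has Frobenius norm at most $\|R_0\|$ and operator norm at most $2\|R_0\|_{\rm op}$. Apply P4 to the negative of this part. We obtain

$$b^2v'R_0v\ge-(2+o(1))(1-\gamma)\sqrt{p_qx}$$

except with probability $\exp(-x)+o(1/n)$. This proves (5.2) in Case 1.

**Case 2: $\delta^4>m\ell^3$.** Put $w=\Psi(uu')$ and $g=2u'Vu/(m+1)-\gamma$. Given $u$, the matrix $uu'$ is a constant regular function. By (2.1) and (4.3) we have the exact identity

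$$(1-\gamma)T=Z(uu')+\delta\|y\|\,u'we+(m+1)g. \tag{5.4}$$

To evaluate the last two terms, introduce the vectors in $\mathbb R^{\tilde q}$

$$f_0=(e'A_\alpha e)_\alpha,\qquad f_1=(e'A_\alpha v)_\alpha,\qquad f_2=(v'A_\alpha v)_\alpha .$$

Put $h_0=\|f_0\|^2$ and $h_1=2e'Ve/(m+1)$; both lie in $[0,1]$. The three vectors have norm at most one and are $2$-Lipschitz in $v$. Their inner products have the following means given $(M,a)$.

- $\mathrm E\|f_1\|^2=(e'Ve-h_0)/(m-1)=h_1/2+O(1/m)$.
- $\mathrm E\|f_2\|^2=\gamma+O(1/m)$, by P3. Indeed, the restrictions of the $A_\alpha$ to $e^\perp$ have squared norms summing to $\tilde q-2e'Ve+h_0$, and squared traces summing to $\|\Pi(I-ee')\|^2\le m$.
- $\mathrm Ef_0'f_1=\mathrm Ef_1'f_2=0$, since both products are odd in $v$.
- $\mathrm Ef_0'f_2=\langle\Pi(ee'),I-ee'\rangle/(m-1)=O(m^{-1/2})$.

By P2, each inner product is within $O(\kappa)$ of its mean. In the same way, $e'Vv/m=O(\kappa)$ and $2v'Vv/(m+1)=\gamma+O(\kappa)$.

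The coordinate vector of $\Pi(uu')$ is $a^2f_0+2abf_1+b^2f_2$, and $(u'A_\alpha e)_\alpha=af_0+bf_1$. Therefore

$$\begin{aligned}
g&=a^2(h_1-\gamma)+O(\kappa),\\
u'we&=a(1-a^2h_0-b^2h_1)+O(\kappa),\\
\|\Pi(uu')\|^2&=a^4h_0+2a^2b^2h_1+b^4\gamma+O(\kappa)\\
&=\gamma+a^4(h_0-\gamma)+2b^2g+O(\kappa).
\end{aligned}\tag{5.5}$$

In the present case $(\delta\|y\|+m)\kappa=o(\delta^2)$. When (5.3) and (5.5) are substituted, the terms in $h_1$ cancel:

$$\delta\|y\|\,u'we+(m+1)g=\delta^2\{1-\gamma-a^2(h_0-\gamma)+o(1)\}. \tag{5.6}$$

Suppose that $H\le n^{-1/4}$. The last formula in (5.5) gives $a^4|h_0-\gamma|=o(1)$. Since $|h_0-\gamma|\le1$, also $a^2|h_0-\gamma|=o(1)$. Thus (5.6) equals $(1-\gamma+o(1))\delta^2$. Moreover, $\|w\|^2=1-\|\Pi(uu')\|^2=1-\gamma+o(1)$.

It remains to bound $Z(uu')$. Apply Lemma 4.1 conditionally on $u$, with parameter $-t$, where $t=\sqrt{x/\{(1-\gamma)p\}}\to0$. With probability at least $1-\exp(-x)$,

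$$-Z(uu')\le\frac xt+\frac t2\big\{\|M\|_{\rm op}^2+(1+2t)p\big\}\|w\|^2+Cmt .$$

By P1, $\|M\|_{\rm op}\le\sqrt p+2\sqrt m+\delta$. On the event $H\le n^{-1/4}$, the right side is therefore at most

$$(2+o(1))\sqrt{(1-\gamma)px}+O(\sqrt{mx}+\delta\sqrt x+t\delta^2).$$

The last term is $o(\delta^2)$, because $x\le2\ell$. Divide (5.4) by $1-\gamma$ and use $p/(1-\gamma)\le p_q$. This proves (5.2) in Case 2.

Finally, $\sqrt x\le\sqrt{\log s}+(\log k)^{1/4}$. So by A3 the lower bound for $T$ in (5.2) exceeds $d$ for large $n$. Hence

$$[\mathrm F1]\le s\exp(-x)+o(1)=\exp(-\sqrt{\log k})+o(1)\to0 .$$

We have proved the main theorem.

**Theorem 5.1.** *Under A1, A2 and A3, the KOO method (3.3) satisfies $\Pr(\widehat{\boldsymbol j}=\boldsymbol j_*)\to1$. The convergence is uniform over all spaces $\mathcal L$ of dimension $q$, all positive definite $\Sigma$ with $\Sigma^{-1}\in\mathcal L$, all $X$ of rank $k$, and all $\Theta$ satisfying A3, with any $0\le s\le k$.*

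## 6. Lower Bounds for All Selection Methods

### 6.1. The signal strength

The following argument for known $\Sigma$ is the standard monotone likelihood ratio argument; see Butucea et al. (2023). Assume A2. Let the columns of $X$ be orthogonal, let $1\le s\le k/2$ and $0<\varepsilon<1$, and put

$$\delta^2=2(1-\varepsilon)\sqrt p\,(\sqrt{\log k}+\sqrt{\log s}). \tag{6.1}$$

The vectors $z_j=\Sigma^{-1/2}Y'x_j/\|x_j\|$ are sufficient. They are independent $\mathrm N_p(\mu_j,I_p)$, with $\|\mu_j\|=\delta_j$. Choose $\boldsymbol j_*$ uniformly among sets of size $s$. Choose the $\mu_j$, $j\in\boldsymbol j_*$, independently and uniformly on the sphere of radius $\delta$. The likelihood ratio of each $z_j$ then increases with $\|z_j\|$. So the rule with the largest average probability of success selects the $s$ largest norms.

By Cramér's moderate deviation theorem, $\log\Pr\{\pm(\chi_p^2-p)>2\sqrt{px}\}=-(1+o(1))x$ when $x\to\infty$ and $x=O(\log p)$. Hence

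$$\max_{j\notin\boldsymbol j_*}\|z_j\|^2=p+(2+o_P(1))\sqrt{p\log k}.$$

For $j\in\boldsymbol j_*$ write $\|z_j\|^2=(\delta+\xi_j)^2+\chi^2_{p-1,j}$, where $\xi_j$ is standard normal and all variables are independent. Taking the index with the smallest $\chi^2_{p-1,j}$ gives

$$\min_{j\in\boldsymbol j_*}\|z_j\|^2\le p+\delta^2-2\sqrt{p\log s}+o_P(\sqrt{p\log k}).$$

By (6.1), this minimum is below the preceding maximum with probability tending to one. We obtain the following theorem.

**Theorem 6.1.** *Assume (1.1) and A2, let $X$ have orthogonal columns, and let $1\le s\le k/2$. For every selection method, even one using $\Sigma$ and $s$, the infimum of the probability of selecting $\boldsymbol j_*$ tends to zero. The infimum is over all $\Theta$ with $s$ nonzero rows, each having the noncentrality (6.1).*

Since $2q\le(p+1)^2$, formula (1.3) gives $p_q\le(p+1)/(1-\sqrt{2q}/m)$. So in the setting of Theorem 6.1, not knowing $\Sigma$ raises the threshold for $\delta_j^2$ by a factor of at most

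$$\Big(\frac{1-c_2}{1-c_2-c_3}\Big)^{1/2},$$

whatever the space $\mathcal L$. If $q=o(n^2)$, the factor is one and the two thresholds coincide.

### 6.2. The size of the structure

Say that $\mathcal L$ has a *free block of order $r$* if it contains a nonnegative definite matrix $K_0$ with an $r$-dimensional kernel $F$, such that every quadratic form on $F$ is the restriction of a member of $\mathcal L$. For graphical models this is the strong Arnold property used by Colin de Verdière (1998).

Suppose $r\ge m$, and fix $\Delta>0$. We construct two priors, with true sets $\omega\backslash1$ and $\omega$, under which the laws of $Y$ are arbitrarily close in total variation.

First let $p=r$, with $\Sigma$ unrestricted. Let all columns of $Y$ except the $m$th be independent standard normal vectors. Let $Y_0$ consist of the first $m-1$ columns, and let the $m$th column be

$$y_m=Y_0\beta+X\vartheta+\sigma\xi,\qquad\xi\sim\mathrm N_n(0,I_n).$$

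This is a case of (1.1) with $\theta_j'\Sigma^{-1}\theta_j=\vartheta_j^2/\sigma^2$.

Under both priors, $\log\sigma$ is uniform on $[0,L]$, and the entries of $\beta$ and $\vartheta_2,\dots,\vartheta_k$ are independent $\mathrm N(0,\lambda^2)$. Under the first prior $\vartheta_1=0$. Under the second, $\vartheta_1=\pm D\sigma$ with a random sign, where $D$ is so large that $\delta_1\ge\Delta$. As $\lambda\to\infty$, the prior probability that $\delta_j\ge\Delta$ for all $j\ge2$ tends to one.

The columns of $Y_0$ together with $x_2,\dots,x_k$ almost surely span a hyperplane of $\mathbb R^n$. Let $h$ be its unit normal, and condition on $Y_0$. The component of $y_m$ in the hyperplane is a nondegenerate normal vector of scale $\lambda$ plus an independent shift which does not involve $\lambda$. As $\lambda\to\infty$, the shift has no effect in total variation. So only the laws of $h'y_m$ need to be compared.

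These are the laws of $\sigma h'\xi$ and $\sigma(h'\xi\pm Dh'x_1)$. Both are symmetric. In both, the logarithm of the absolute value is $\log\sigma$ plus an independent finite variable which does not involve $L$. Their total variation distance therefore tends to zero as $L\to\infty$.

Now take a general $\mathcal L$ with a free block. Identify $\mathbb R^r$ with $F$, and place the rows of $\Theta$ in $F$. For each precision matrix $B$ used above, choose $A\in\mathcal L$, linearly in $B$, with restriction $B$ to $F$. Put $\Sigma^{-1}=A+tK_0$, and multiply the $F^\perp$-coordinates of the responses by $\sqrt t$.

The precision matrix then tends to $\operatorname{diag}(B,K_0|_{F^\perp})$ as $t\to\infty$, so it is positive definite for large $t$. The mean and the $\delta_j$ do not depend on $t$. The law of the data converges in total variation to the previous law, with independent noise columns appended. By dominated convergence, the two marginal laws can again be made arbitrarily close, after discarding parameters of arbitrarily small prior probability. This gives the following theorem.

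**Theorem 6.2.** *Suppose that $\mathcal L$ has a free block of order $r>n-k$. For every $X$ of rank $k$, every $\Delta>0$ and every selection method, the infimum of the probability of selecting $\boldsymbol j_*$ is at most $1/2$. The infimum is over all parameters satisfying A1 and $\min_{j\in\boldsymbol j_*}\delta_j\ge\Delta$, with $s$ unrestricted.*

For any $p>r$, the space of matrices $\operatorname{diag}(B,cI_{p-r})$ has a free block of order $r$ and dimension $q=r(r+1)/2+1$. Taking $r=m$ shows that Theorem 5.1 fails already at $c_2+c_3=1$.

The same boundary is reached by adding one parameter to the independent structure with different variances. We use the triangular lattice of Colin de Verdière (1998). Index $p=r(r+1)/2$ responses by the integers $a,b\ge0$ with $a+b\le r-1$, where $r\ge2$. Let $\mathcal L$ be spanned by the diagonal matrices and the matrix $K_0$ defined by

$$y'K_0y=\sum_{a+b\le r-2}(y_{a,b}-y_{a+1,b}-y_{a,b+1})^2 .$$

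The kernel $F$ has dimension $r$ and contains the vector $(z^a(1-z)^b)_{a,b}$ for every real $z$. If the form $\operatorname{diag}(d_{ab})$ vanishes on $F$, then

$$\sum_{a,b}d_{ab}(z_1z_2)^a\{(1-z_1)(1-z_2)\}^b=0\quad\text{for all }z_1,z_2.$$

The points $(z_1z_2,(1-z_1)(1-z_2))$ cover an open set, so all $d_{ab}$ vanish. By counting dimensions, the diagonal matrices restrict onto all quadratic forms on $F$. Thus this sparse structure, with $q=p+1$, has a free block of order $r$.

## 7. Concluding Remarks

Under normality and A2, the method (3.3) is consistent for every linear precision structure when the noncentralities are at least a sufficiently large multiple of $\sqrt{p\log k}$. The constant is explicit. It is optimal when $q=o(n^2)$, the design is orthogonal and $s\le k/2$.

Theorem 5.1 needs only that $\Sigma^{-1}$ lies in $\mathcal L$, so several candidate structures can be handled together by adding their spaces. For example, the tridiagonal matrices and $\mathbf 1_p\mathbf 1_p'$ span a space of dimension $2p$. It covers the three structures of Fujikoshi and Sakurai (2022) and the first-order autoregressive structure, and it has $p_q/p\to1$ when $p=o(n^2)$. The linear dimension $q$ cannot be replaced by the number of parameters of a curved family: the first construction in Section 6.2 uses only the $m$ covariance parameters $(\beta,\sigma)$.

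Several questions remain. We have not determined the best constant for an individual structure when $c_3>0$. For small $s$, methods which reuse the degrees of freedom of excluded variables may do better when the design is not orthogonal or $c_3>0$. The theorem concerns the statistics (3.1) and (3.2), and we make no claim for the likelihood-based KOO method. Finally, Lemma 4.1 relies on normality, and the non-normal case is open.

## References

[1] Anderson, T. W. (1970). Estimation of covariance matrices which are linear combinations or whose inverses are linear combinations of given matrices. In *Essays in Probability and Statistics*, 1–24. University of North Carolina Press.

[2] Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

[3] Barvinok, A. I. (1995). Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, **13**, 189–202.

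[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[5] Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, **51**, 312–333.

[6] Colin de Verdière, Y. (1998). Multiplicities of eigenvalues and tree-width of graphs. *J. Combin. Theory Ser. B*, **74**, 121–146.

[7] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

[8] Fujikoshi, Y. and Sakurai, T. (2022). High-dimensional consistencies of KOO methods for selection of variables in multivariate linear regression models with covariance structures. *Hiroshima Statistical Research Group*, TR 22-07.

[9] Jin, J. and Wang, Y. (2021). T2-DAG: a powerful test for differentially expressed gene pathways via graph-informed structural equation modeling. arXiv:2105.07570.

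[10] Langsrud, Ø. (2005). Rotation tests. *Statist. Comput.*, **15**, 53–60.

[11] Li, J., Qiu, Y. and Li, L. (2017). A neighborhood-assisted Hotelling's $T^2$ test for high-dimensional means. arXiv:1712.01798.

[12] Nishii, R., Bai, Z. D. and Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

[13] Oda, R. and Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. *Electron. J. Statist.*, **14**, 1386–1412.

[14] Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, **15**, 166–187.

[15] Sakurai, T. and Fujikoshi, Y. (2020). Exploring consistencies of information criterion and test-based criterion for high-dimensional multivariate regression models under three covariance structures. In *Recent Developments in Multivariate and Random Matrix Analysis*, 313–334. Springer.

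[16] Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

[17] Wang, P. (2027). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

[18] Yang, S., Zheng, S. and Li, R. (2024). A new test for high-dimensional two-sample mean problems with consideration of correlation structure. *Ann. Statist.*, **52**, 2217–2240.

[19] Zhao, L. C., Krishnaiah, P. R. and Bai, Z. D. (1986). On detection of the number of signals in presence of white noise. *J. Multivariate Anal.*, **20**, 1–25.
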